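# Universal lists of linear mappings for the closedness of convex cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** Borwein and Moors proved that, once a closed convex cone is given, almost every linear mapping sends it to a closed set. We ask whether the mappings can be chosen before the cone. Let $2\le m<n$ and $d:=\min\{m,n-m\}$. We show that there is a list of $O(nd^{4/3}\log n)$ linear surjections from $\mathbb R^n$ onto $\mathbb R^m$ such that every closed convex cone has a stably closed image under at least one of them. Such a list exists inside any nonempty open set of mappings. An explicit list of length $16n^2(n+1)$ is obtained by rescaling the columns of a Vandermonde matrix. No list of at most $m(n-m)/8$ surjections works, even if stability is not required.

**AMS subject classification:** Primary 52A20; Secondary 47N10, 90C25.

**Keywords:** closed convex cone; linear mapping; stability; Farkas lemma; derandomization.

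## 1 Introduction

Let $L(\mathbb R^n,\mathbb R^m)$ denote the space of linear mappings from $\mathbb R^n$ into $\mathbb R^m$, identified with matrices and equipped with the operator norm. Throughout, $1\le m<n$, and we put
$$k:=n-m,\qquad d:=\min\{m,k\}.$$
The *dual cone* of a closed convex cone $K\subseteq\mathbb R^n$ is $K^+:=\{y:\langle x,y\rangle\ge0\text{ for all }x\in K\}$. The image $T(K)$ is *stably closed* if $S(K)$ is closed for all $S$ in a neighbourhood of $T$. We call a surjection $T$ *regular for* $K$ if
$$\ker(T)\cap K=\{0\}\quad\text{or}\quad T(K)=\mathbb R^m .$$
This is the homogeneous form of Renegar's well-posedness [14], and it implies that $T(K)$ is stably closed.

Closed images matter because they govern duality. For $B\in L(\mathbb R^m,\mathbb R^n)$, the Farkas formula
$$(B^{-1}K)^+=B^*(K^+)\tag{1}$$
is valid exactly when its right-hand side is closed. Borwein and Moors [2] showed that, for each $K$, the mappings with stably closed image form a dense open set. They later showed that the remaining mappings form a $\sigma$-porous set [3], and Dinh and Pham [4] extended this to closed convex sets. Criteria for an individual image to be closed are given in [12] and [11]. The exceptional mappings of the semidefinite cone are described in [9].

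In all of this work the cone comes first. Here we reverse the order.

> *How many linear surjections must be written down in advance so that every closed convex cone has a closed image under one of them?*

Call this number $N(n,m)$. We require surjectivity and $m\ge2$, since mappings of rank at most one always give closed images. One might expect $N(n,m)$ to be very large, if it is finite at all. Convex cones form an infinite dimensional family, and a single cone can defeat exponentially many randomly chosen mappings (Example 2). Nevertheless, we prove that there is an absolute constant $C$ with
$$\frac{nd}{16}\le\frac{m(n-m)}{8}<N(n,m)\le C\,n\,d^{4/3}\log n\qquad(2\le m<n).\tag{2}$$
Thus $N(n,m)$ is determined up to a factor $O(d^{1/3}\log n)$. We do not know its exact order. The lists that we construct have a stronger property: for every closed convex cone, some member is regular. We call such a list of surjections *universal*.

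Two special cases have a history in other subjects. If $K$ is restricted to be a linear subspace, then regularity means that $T|_K$ has maximal rank. The lists that work for all subspaces are the lossless rank condensers of Gabizon and Raz [8] and Forbes and Shpilka [7], and $m(n-m)+1$ mappings suffice; see [6]. From these constructions we borrow the idea of multiplying the $p$th column of a matrix by the $p$th power of a parameter. Their analysis counts the roots of a determinant, which a general cone does not provide. We add a quadratic term to the exponent and argue with signs.

If instead $m=n-1$, the kernels are points of projective space. The question is then close to McMullen's problem on projective transformations into convex position, for which Larman [10] and Ramírez Alfonsín [13] obtained linear lower and upper bounds. In that case the configurations of [13] give lists of length $O(n)$, which saves the logarithm in (2). We know of no earlier polynomial bound that covers all cones and all $m$.

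## 2 Two Contrasting Examples

In the lowest dimensions a few well-placed mappings are enough.

**Example 1** For $\lambda\in\{-1,0,1\}$ define $T_\lambda:\mathbb R^3\to\mathbb R^2$ by $T_\lambda(x,y,z):=(x-\lambda y,z)$, and let $K$ be a closed convex cone. If some kernel meets $K$ only at $0$, then the corresponding image is closed by [2, Proposition 3].

Otherwise, choose a nonzero $v_\lambda\in K\cap\ker(T_\lambda)$ for each $\lambda$. These vectors are coplanar and pairwise independent, so they satisfy a linear relation with three nonzero coefficients. Two of the coefficients have the same sign. Applying the mapping with the third index to the relation shows that its image of $K$ contains a line. A convex cone in $\mathbb R^2$ that contains a line is closed. Hence $N(3,2)\le3$. ∎

In high dimensions, independent random choices perform badly.

**Example 2** Let $n=2m\ge4$ and let $T_1,\dots,T_N$ be independent standard Gaussian $m\times n$ matrices, where $N\le e^{cn}$ and $c>0$ is a small absolute constant. With probability tending to $1$ as $n\to\infty$, there is a closed convex cone $K$ for which no $T_i(K)$ is closed.

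Fix a unit vector $v$. Let $x^i$ be its orthogonal projection onto $\ker(T_i)$ and let $y^i:=v-x^i$. Then
$$x^i=\alpha_iv+\beta_i\xi^i,\qquad y^i=(1-\alpha_i)v-\beta_i\xi^i .$$
Here $\alpha_i$ has the $\mathrm{Beta}(m/2,m/2)$ distribution, $\beta_i=\sqrt{\alpha_i(1-\alpha_i)}\le1/2$, and the $\xi^i$ are independent and uniform on the unit sphere of $v^\perp$. By concentration on the sphere and a union bound, with probability tending to $1$ we have $1/4\le\alpha_i\le3/4$ for all $i$ and $|\langle\xi^i,\xi^j\rangle|<1/4$ for all $i\ne j$. In that event $\langle x^j,y^i\rangle>0$ for $i\neq j$.

Choose a nonzero $u^i\in\ker(T_i)^\perp$ orthogonal to $y^i$. Let $K$ be the convex cone generated by the arcs
$$\gamma_i(\tau):=x^i+\tau u^i+\tau^2y^i\qquad(0\le\tau\le\tau_0).$$
Take $\tau_0>0$ so small that $\langle\gamma_j(\tau),v\rangle>0$ for all $j$, and $\langle\gamma_j(\tau),y^i\rangle>0$ for $i\ne j$. The generators form a compact subset of an open half-space, so $K$ is closed.

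The nonzero vector $T_iu^i=\lim_{\tau\downarrow0}T_i\gamma_i(\tau)/\tau$ lies in the closure of $T_i(K)$. Suppose it equals $T_ix$ with $x\in K$. Then $\langle x,y^i\rangle=\langle u^i,y^i\rangle=0$. Since $y^i$ is positive on every generator other than $x^i$, the vector $x$ is a multiple of $x^i$. So $T_ix=0$, a contradiction. ∎

## 3 Preliminary Results

We begin by removing the cone from the problem.

**Proposition 1** *Let $T\in L(\mathbb R^n,\mathbb R^m)$ be surjective and let $K$ be a closed convex cone. If $T$ is regular for $K$, then $T(K)$ is stably closed. Moreover, $T$ fails to be regular if, and only if, there are nonzero vectors $x\in\ker(T)\cap K$ and $y\in\ker(T)^\perp\cap K^+$.*

**Proof:** If $\ker(T)\cap K=\{0\}$, stable closedness is [2, Proposition 3]. If $T(K)=\mathbb R^m$, choose a finite set $P\subseteq K$ with $0\in\operatorname{int}\operatorname{conv}T(P)$. This inclusion persists for $S$ near $T$, and gives $S(K)=\mathbb R^m$.

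Finally, the convex cone $T(K)$ differs from $\mathbb R^m$ exactly when it lies in a closed half-space, that is, when $T^*u\in K^+$ for some $u\ne0$. The last assertion follows because $T^*$ is injective with range $\ker(T)^\perp$. ∎

**Proposition 2** *A list of surjections $T_1,\dots,T_N$ fails to be universal if, and only if, there are nonzero vectors $x^i\in\ker(T_i)$ and $y^i\in\ker(T_i)^\perp$ such that*
$$\langle x^i,y^j\rangle\ge0\quad\text{for all }i,j.$$
*In particular, universality depends only on the kernels, and it is preserved when all the kernels are replaced by their orthogonal complements.*

**Proof:** If no member is regular for $K$, Proposition 1 supplies the vectors. Conversely, given the vectors, apply Proposition 1 to the cone generated by $x^1,\dots,x^N$, which is closed because it is finitely generated. ∎

Call an $m\times n$ matrix $A$ *uniform* if all its $m\times m$ minors are nonzero. In that case any $k$ coordinate functionals are independent on $\ker(A)$, and any $m$ of them are independent on $\ker(A)^\perp$. Let $\Delta(A)\ge1$ be the ratio of the largest to the smallest absolute value of these minors.

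**Proposition 3** *Let $A$ be uniform, and let $x\in\ker(A)$ and $y\in\ker(A)^\perp$ satisfy $\|x\|_\infty=\|y\|_\infty=1$. Then $x_py_p\le-n^{-3}\Delta(A)^{-2}$ for some $p$.*

**Proof:** Put $\delta:=1/(n\Delta(A))$. By Cramer's rule, each coordinate of $x$ is a linear combination of any prescribed $k$ coordinates, with coefficients of modulus at most $\Delta(A)$. Hence at most $k-1$ coordinates of $x$ have modulus less than $\delta$.

Similarly, each column of $A$ is a combination of any prescribed $m$ columns with coefficients of modulus at most $\Delta(A)$. Since $y$ lies in the row space of $A$, at most $m-1$ of its coordinates have modulus less than $\delta$.

Therefore $|x_qy_q|\ge\delta^2$ for some $q$. As $\sum_px_py_p=0$, some term of this sum is at most $-\delta^2/n$. ∎

We now introduce the rescalings. For $M>1$ and $z=(s,t)\in\mathbb R^2$, let
$$D_M(z):=\operatorname{diag}\big(M^{sq-tq^2}\big)_{q=1}^n .$$
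For $1\le p\le n$ put $c_p(z):=s-2pt$. Given $z'=(s',t')$, let
$$\theta_p(z,z'):=(t'-t)-|c_p(z')-c_p(z)|,$$
and write $z\prec_pz'$ when $\theta_p(z,z')>0$. As the next proof shows, this relation forces the $p$th diagonal entry of $D_M(z'-z)$ to dominate the others.

**Proposition 4** *Let $A_1,\dots,A_N$ be surjections, let $z_1,\dots,z_N\in\mathbb R^2$, and suppose that none of the mappings $A_iD_M(z_i)$ is regular for the closed convex cone $K$. Then there are $x^i\in\ker(A_i)$ and $y^i\in\ker(A_i)^\perp$, with $\|x^i\|_\infty=\|y^i\|_\infty=1$, such that*
$$x^i_p\,y^j_p>-nM^{-\theta_p(z_i,z_j)}\quad\text{whenever }z_i\prec_pz_j .$$

**Proof:** By Proposition 1 we can choose vectors of norm one in these subspaces with $D_M(z_i)^{-1}x^i\in K$ and $D_M(z_i)y^i\in K^+$. Suppose that $z_i\prec_pz_j$. Write $z_j-z_i=(2pt+e,t)$, so that $\theta_p(z_i,z_j)=t-|e|$. With $w_q:=(2pt+e)q-tq^2$ we have
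$$0\le\big\langle D_M(z_i)^{-1}x^i,\,D_M(z_j)y^j\big\rangle=\sum_{q=1}^nx^i_q\,y^j_q\,M^{w_q}.$$
For $q\ne p$,
$$w_p-w_q=t(q-p)^2-e(q-p)\ge t-|e|.$$
Dividing the sum by $M^{w_p}$ gives the result. ∎

To shorten our lists we shall change the signs of columns at random. A *sign matrix* is a diagonal matrix with diagonal entries $\pm1$. We use Schläfli's count, in the form given by Wendel [16]. Let $\varphi_1,\dots,\varphi_h$ be linear functionals on a space of dimension $r$, where $h,r\ge1$, and suppose that any $\min\{h,r\}$ of them are independent. Then the system $\varepsilon_i\varphi_i(v)>0$ $(1\le i\le h)$ is solvable for exactly $2\sum_{j<r}\binom{h-1}{j}$ sign vectors $\varepsilon$.

**Proposition 5** *Let $A$ be uniform, let $\Sigma\subseteq\{1,\dots,n\}\times\{\pm1\}$, let $\tau\ge0$, and let $E$ be a uniformly random sign matrix.*

*(a) The probability that some nonzero $x\in\ker(AE)$ satisfies $\sigma x_p\le0$ for all $(p,\sigma)\in\Sigma$ is at most*
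$$\exp\big(\tau(2k-|\Sigma|)+\tau^2|\Sigma|/2\big).$$

*(b) The probability that some nonzero $y\in\ker(AE)^\perp$ satisfies $\sigma y_p\ge0$ for all $(p,\sigma)\notin\Sigma$ is at most*
$$\exp\big(\tau(|\Sigma|-2k)+\tau^2|\Sigma|/2\big).$$

**Proof:** Suppose that $a$ indices occur in $\Sigma$ with both signs and $h$ indices with exactly one sign, so that $|\Sigma|=2a+h$. Put $r:=k-a$ in case (a), and $r:=m-(n-a-h)=a+h-k$ in case (b).

Consider $Ex\in\ker(A)$ in case (a), and $Ey\in\ker(A)^\perp$ in case (b). The coordinates that are forced to vanish confine this vector to a fixed subspace of dimension $\max\{r,0\}$. On that subspace it must satisfy $h$ weak inequalities with independent random signs. If $r\le0$ the probability is zero, so let $r\ge1$.

Any $\min\{h,r\}$ of the $h$ coordinate functionals involved are independent on the subspace. Those that vanish at a given nonzero vector number at most $r-1$, and so are independent. A nonzero solution can therefore be perturbed to a strict one.

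Let $b_h$ denote the number of heads in $h$ fair coin tosses. For $h\ge1$, Schläfli's count shows that the probability in question is $\mathbb P(b_{h-1}\le r-1)\le\mathbb P(b_h\le r)$. The last quantity is also an upper bound when $h=0$. By Markov's inequality,
$$\mathbb P(b_h\le r)\le\mathbb E\,e^{2\tau(r-b_h)}=e^{\tau(2r-h)}(\cosh\tau)^h\le e^{\tau(2r-h)+\tau^2h/2}.$$
Now $h\le|\Sigma|$, and $2r-h$ equals $2k-|\Sigma|$ in case (a) and $|\Sigma|-2k$ in case (b). ∎

Our last preliminary result produces cones that defeat a given list.

**Proposition 6** *Let $T_1,\dots,T_N\in L(\mathbb R^n,\mathbb R^m)$ be surjective. Suppose that a subspace $W$ of dimension at most $m-1$ meets every $\ker(T_i)$ nontrivially. Then there is a closed convex cone $K$ such that no $T_i(K)$ is closed.*

**Proof:** Choose nonzero $x^i\in W\cap\ker(T_i)$, and a vector $v\in W$ orthogonal to none of them. Rescale the $x^i$ so that $\langle v,x^i\rangle=1$. Each subspace $V_i:=W+\ker(T_i)$ has codimension at least two and does not contain $W^\perp$. So there is a unit vector $e\in W^\perp$ outside all the $V_i$. With $u$ ranging over $W^\perp\cap e^\perp$, put
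$$\Gamma:=\{\alpha e+u:\|u\|<\rho\alpha\},\qquad P:=\{\alpha e+u:0\le\alpha\le1,\ \|u\|\le\rho\alpha(1-\alpha)\}.$$
Take $\rho>0$ so small that $\overline\Gamma\cap V_i=\{0\}$ for all $i$. The set $P$ is compact and convex, and it generates the cone $\Gamma\cup\{0\}$.

Let $K$ be the cone generated by $\operatorname{conv}\{x^1,\dots,x^N\}+P$. This generating set is compact, convex and contained in the hyperplane $\langle v,\cdot\rangle=1$. Hence $K$ is closed and convex.

Fix $i$ and let $\pi:\mathbb R^n\to\mathbb R^n/V_i$ be the quotient mapping. Then $\pi(K)=\pi(\Gamma)\cup\{0\}$. The set $\pi(\Gamma)$ is nonempty, open and convex, and it omits $0$. Since the quotient has dimension at least two, $\pi(\Gamma)$ has a nonzero boundary point. By [2, Proposition 3] the set $\pi(\overline\Gamma)$ is closed, so this point is $\pi(g)$ for some $g\in\overline\Gamma$.

As $\pi(g)\notin\pi(K)$ and $\pi$ factors through $T_i$, we have $T_ig\notin T_i(K)$. On the other hand $T_i(P)=T_i(x^i+P)\subseteq T_i(K)$, whence $T_i(\Gamma)\subseteq T_i(K)$. So $T_ig$ lies in the closure of $T_i(K)$. ∎

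## 4 The Main Results

We start with the explicit list.

**Theorem 1** *Let $A$ be a uniform $m\times n$ matrix, let $M\ge n^7\Delta(A)^4$ and let $R$ be a positive integer. Consider the $(n+1)R^2$ mappings*
$$A\,D_M(s,t),\qquad s\in\{1,\dots,(n+1)R\},\quad t\in\{1,\dots,R\}.$$
*For every closed convex cone $K\subseteq\mathbb R^n$, the proportion of them that are not regular for $K$ is less than $4n/R$. In particular, $R=4n$ gives a universal list of length $16n^2(n+1)$.*

**Proof:** Let $Z$ be the set of grid points $z$ for which $AD_M(z)$ is not regular. Let $x^z,y^z$ $(z\in Z)$ be given by Proposition 4, and put $\eta:=n^{-3}\Delta(A)^{-2}$. By Proposition 3 we can attach to each $z\in Z$ a label $(p,\sigma)$, with $\sigma=\pm1$, such that
$$\sigma x^z_p\ge\eta\quad\text{and}\quad\sigma y^z_p\le-\eta .$$

Suppose that distinct points $z=(s,t)$ and $z'=(s',t')$ of $Z$ have the same label $(p,\sigma)$ and that $c_p(z)=c_p(z')$. Then $t\ne t'$, say $t<t'$, and $\theta_p(z,z')\ge1$. Proposition 4 gives
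$$-\eta^2\ge x^z_p\,y^{z'}_p>-n/M\ge-\eta^2,$$
which is absurd.

So $c_p$ is one-to-one on the points with label $(p,\sigma)$. It takes fewer than $(n+1)R+2pR$ values on the grid. Hence
$$|Z|<2\sum_{p=1}^n\big((n+1)R+2pR\big)=4n(n+1)R.\qquad∎$$

For instance, one may take the Vandermonde matrix $A=(p^{\,j-1})_{j\le m,\,p\le n}$ and $M=n^{4m^2+7}$. The resulting universal list has rational entries and can be written down in time polynomial in $n$. Taking $R=\lceil4n/\varepsilon\rceil$ shows that $O(\log(n/\varepsilon))$ random bits suffice to obtain a stably closed image with probability at least $1-\varepsilon$, whatever the cone.

The shorter list uses a grid with far fewer rows. By the argument just given, such a grid still forces a certain number of coincidences between sign conditions. We place it between two rows of randomly signed mappings, which cannot tolerate that many.

**Lemma 1** *Let $A$ be a uniform $m\times n$ matrix. There are points $z_\iota\in\mathbb R^2$ and sign matrices $E_\iota$, indexed by a set of size at most $Cnk^{4/3}\log n$ with $C$ absolute, for which no choice of nonzero vectors $x^\iota\in\ker(AE_\iota)$ and $y^\iota\in\ker(AE_\iota)^\perp$ satisfies*
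$$x^\iota_p\,y^\kappa_p\ge0\quad\text{whenever }z_\iota\prec_pz_\kappa .\tag{3}$$

**Proof:** (a) *The construction.* Put
$$R:=\lceil k^{1/3}\rceil,\qquad Q:=48nR^2,\qquad H:=\lceil512R^2\log(32nQ)\rceil,$$
with natural logarithms. We use three kinds of indices.

- There are $H$ *top* indices at each point $(i,0)$, where $i$ is an integer with $1\le i\le Q$.
- There are $H$ *bottom* indices at each point $(j,-3)$, where $j$ is an integer with $1-6n\le j\le Q$.
- There is one *middle* index at each point $(s,t)\in(R^{-1}\mathbb Z)^2$ with $0\le s<Q/2$ and $-2\le t<-1$.

The total number is $(2Q+6n)H+QR^2/2=O(nk^{4/3}\log n)$. Middle indices receive the identity matrix. Top and bottom indices receive independent uniformly random sign matrices. We show that (3) is solvable with probability less than one.

(b) *A solution determines a partition.* Suppose that (3) has a solution, and let
$$\Omega:=\{1,\dots,n\}\times\{\pm1\}\times\{1,\dots,Q\}.$$
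Let $X$ consist of the triples $(p,\sigma,i)\in\Omega$ such that $\sigma x^\iota_p>0$ for some bottom index $\iota$ at $(i-6p,-3)$. Let $Y$ consist of those such that $\sigma y^\kappa_p<0$ for some top index $\kappa$ at $(i,0)$. Put $F:=\Omega\setminus(X\cup Y)$.

Since $c_p(i-6p,-3)=i$, we have $(i-6p,-3)\prec_p(i',0)$ whenever $|i-i'|\le1$. By (3),
$$(p,\sigma,i)\in X\text{ and }(p,\sigma,i')\in Y\quad\Longrightarrow\quad|i-i'|\ge2.\tag{4}$$
In particular $X,Y,F$ partition $\Omega$. We claim that
$$|F|\ge QR/2.\tag{5}$$

By Proposition 3, each middle point $z$ can be given a label $(p,\sigma)$ with $\sigma x^z_p>0>\sigma y^z_p$. Since $2<c_p(z)<Q/2+4n\le Q$, the integer $i:=\lfloor c_p(z)\rfloor$ lies between $1$ and $Q$. Moreover,
$$(i-6p,-3)\prec_pz\prec_p(i,0).$$
By (3), every bottom index at $(i-6p,-3)$ has $\sigma x_p\le0$, and every top index at $(i,0)$ has $\sigma y_p\ge0$. Hence $(p,\sigma,i)\in F$.

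Two distinct middle points with the same label $(p,\sigma)$ have different values of $c_p$. Otherwise they would be comparable under $\prec_p$, contrary to (3). On middle points $c_p$ takes at most $R$ values in $[i,i+1)$. So each triple arises from at most $R$ of the $QR^2/2$ middle points, and (5) follows.

(c) *Counting partitions.* Call a partition $(X,Y,F)$ of $\Omega$ *admissible* if it satisfies (4) and (5). For such a partition,
$$f:=|F|\ge24nR^3\ge24nk.$$
Given $f$, there are at most $(2nQ)^f$ choices of $F$. The complement of $F$ splits into at most $f+2n$ runs, each consisting of triples with fixed $(p,\sigma)$ and consecutive $i$. By (4), each run lies wholly in $X$ or wholly in $Y$. The number of admissible partitions with $|F|=f$ is therefore at most
$$(2nQ)^f\,2^{f+2n}\le(8nQ)^f.$$

(d) *The probability of one partition.* Fix an admissible partition, and put $f:=|F|$ and $g:=|Y|$. Define
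$$\Sigma_j:=\{(p,\sigma):(p,\sigma,j+6p)\in Y\cup F\},\qquad\Sigma'_i:=\{(p,\sigma):(p,\sigma,i)\in Y\}.$$
Then $\sum_j|\Sigma_j|=f+g$ and $\sum_i|\Sigma'_i|=g$.

Suppose that the partition comes from a solution of (3). Then the event in Proposition 5(a), with $\Sigma=\Sigma_j$, occurs for every bottom index at $(j,-3)$. Likewise the event in Proposition 5(b), with $\Sigma=\Sigma'_i$, occurs for every top index at $(i,0)$. Since the partition is fixed, these events are independent. Let $\Pi$ be the probability that they all occur.

If $f+g\ge16kQ$, use only the bottom indices, with $\tau=1$. As $6n\le Q$,
$$\Pi^{1/H}\le\exp\Big(2k(Q+6n)-\frac{f+g}{2}\Big)\le\exp\Big(-\frac{f+g}{4}\Big)\le e^{-f/4}.$$

If $f+g<16kQ$, use both the top and the bottom indices, with a common $\tau$. The terms $\tau g$ and $2\tau kQ$ cancel, leaving
$$\Pi^{1/H}\le\exp\Big(\tau(12nk-f)+\tau^2\big(g+\tfrac f2\big)\Big)\le\exp\Big(-\frac{\tau f}{2}+16kQ\tau^2\Big).$$
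Choose $\tau=f/(64kQ)$. Using (5) and $k\le R^3$, we obtain
$$\Pi^{1/H}\le\exp\Big(-\frac{f^2}{256kQ}\Big)\le\exp\Big(-\frac{f}{512R^2}\Big).$$

In both cases $\Pi\le(32nQ)^{-f}$, by the choice of $H$. Together with (b) and (c), this shows that (3) is solvable with probability at most $\sum_{f\ge1}4^{-f}=1/3$. ∎

**Theorem 2** *For $1\le m<n$ there is a universal list of at most $Cnd^{4/3}\log n$ surjections from $\mathbb R^n$ onto $\mathbb R^m$, where $C$ is an absolute constant. Every closed convex cone in $\mathbb R^n$ has a stably closed image under some member of this list.*

**Proof:** By Proposition 2 we may interchange $m$ and $k$, so assume that $d=k$. Take a uniform matrix $A$, and take $z_\iota$ and $E_\iota$ from Lemma 1. We claim that the list $\big(AE_\iota D_M(z_\iota)\big)_\iota$ is universal for all large $M$.

If not, Proposition 4 supplies normalized vectors $x^\iota,y^\iota$ along a sequence $M\to\infty$. They lie in the subspaces $\ker(AE_\iota)$ and $\ker(AE_\iota)^\perp$, which do not depend on $M$. Along a subsequence they converge to nonzero vectors that satisfy (3). This contradicts Lemma 1. The last assertion follows from Proposition 1. ∎

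For the lower bound we use a cup product argument of Lusternik–Schnirelmann type, together with the following classical fact; see [1] and [5]. For $a,b\ge1$, the rational cohomology ring of the Grassmannian of $2a$-planes in $\mathbb R^{2a+2b}$ is isomorphic, with degrees halved, to that of the Grassmannian of $a$-planes in $\mathbb C^{a+b}$. The isomorphism matches the Pontryagin classes of the real tautological bundle with the Chern classes of the complex one. Since $-c_1$ is a Kähler class on a manifold of complex dimension $ab$, it follows that $p_1^{ab}\neq0$.

**Theorem 3** *Let $2\le m<n$, and let $T_1,\dots,T_N\in L(\mathbb R^n,\mathbb R^m)$ be surjective, with $N\le m(n-m)/8$. Then there is a closed convex cone $K$ such that no $T_i(K)$ is closed.*

**Proof:** It is enough to find a subspace $W$ as in Proposition 6. If $m=2$, then $2N<n$, so the kernels contain a common line, which we take as $W$.

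Let $m\ge3$. Put $a:=\lfloor(m-1)/2\rfloor\ge m/4$ and $b:=\lfloor(k+1)/2\rfloor\ge k/2$, so that $N\le ab$. Let $G$ be the Grassmannian of $(m-1)$-dimensional subspaces of $\mathbb R^n$, and let $\gamma$ be its tautological bundle. Adding a fixed complementary summand of dimension $m-1-2a$ embeds the Grassmannian of $2a$-planes in $\mathbb R^{2a+2b}$ into $G$. There $\gamma$ restricts to the tautological bundle plus a trivial bundle. Hence $p_1(\gamma)^N\ne0$ in $H^*(G;\mathbb Q)$.

Consider the open sets
$$U_i:=\{W\in G:W\cap\ker(T_i)=\{0\}\}.$$
Over $U_i$, the mapping $T_i$ embeds $\gamma$ in the trivial bundle of rank $m$, and the complement is a line bundle. So the rational class $p_1(\gamma)$ vanishes on $U_i$ and lifts to $H^4(G,U_i;\mathbb Q)$.

If the $U_i$ covered $G$, the product of these lifts would lie in $H^{4N}(G,G;\mathbb Q)=0$, giving $p_1(\gamma)^N=0$. Therefore some $W\in G$ lies in no $U_i$. ∎

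Theorems 2 and 3 establish (2). The next corollary recovers the density theorem [2, Theorem 1], with candidates and a radius of stability that do not depend on the cone.

**Corollary 1** *Let $\mathcal N\subseteq L(\mathbb R^n,\mathbb R^m)$ be nonempty and open. There are $S_1,\dots,S_N\in\mathcal N$, with $N\le Cnd^{4/3}\log n$, and a number $\rho>0$ with the following property. For every closed convex cone $K$ there is an $i$ such that $S(K)$ is closed whenever $\|S-S_i\|<\rho$.*

**Proof:** Let $T_1,\dots,T_N$ be the list in Theorem 2, and choose a surjection $T\in\mathcal N$. Choose an $m$-dimensional subspace $V$ complementary to $\ker(T)$ and to every $\ker(T_i)$. Let $P$ be the projection onto $V$ along $\ker(T)$. For $\varepsilon>0$ put
$$J:=P+\varepsilon(I-P),\qquad S_i:=(T|_V)(T_i|_V)^{-1}T_iJ .$$
The mapping $J$ is invertible, and $S_i$ is regular for $K$ exactly when $T_i$ is regular for $J(K)$. So the $S_i$ form a universal list. As $\varepsilon\to0$, each $S_i$ tends to $TP=T$. Fix $\varepsilon$ so that they all lie in $\mathcal N$.

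Among lists of $N$ surjections, failure of universality is a closed condition. To see this, write $y^i=S_i^*u^i$ in Proposition 2, normalize $x^i$ and $u^i$, and use compactness. Hence there is a $\rho>0$ such that every list $(S_i')$ with $\|S_i'-S_i\|<\rho$ for all $i$ consists of surjections and is universal.

Given $K$, one of these $N$ balls must consist entirely of regular mappings. Otherwise we could pick a non-regular mapping from each ball, and the resulting list would not be universal. ∎

The same lists serve for the closed convex sets of [4] and for duality.

**Corollary 2** *Let $T_1,\dots,T_N$ be a universal list. Every closed convex subset of $\mathbb R^n$ has a closed image under some $T_i$. For every closed convex cone $K\subseteq\mathbb R^n$, the Farkas formula (1) holds for one of the operators $B=T_1^*,\dots,T_N^*$.*

**Proof:** Given a nonempty closed convex set $P$, choose $T_i$ regular for its recession cone. If $\ker(T_i)$ meets that cone only at $0$, then $T_i(P)$ is closed by [15, Theorem 9.1]. Otherwise $T_i$ maps the recession cone onto $\mathbb R^m$, and so $T_i(P)=\mathbb R^m$. For the second assertion take $P=K^+$. ∎
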